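# Approximating the AUC error of connectivity preserving ranking within (1+ε) ln ln n, with a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A vertex ranking of an interaction network is connectivity preserving if each of its prefixes is connected. Alexeev et al. proved that, given the probability of each vertex being in the active module, it is NP-hard to find such a ranking with the largest expected area under the ROC curve (AUC). Their theorem does not say how close to the optimum an efficient algorithm can get.

**Results:** We answer this question for the expected error 1 − AUC, in the setting where the module has a fixed order. For every fixed ε > 0, a deterministic polynomial-time algorithm approximates the minimum error within (1+ε) ln ln n on all connected graphs with n ≥ 16 vertices. The ratio (1−ε) ln ln n is impossible unless NP has quasi-polynomial-time algorithms. Unless P = NP, the error has no constant-factor approximation, and the expected AUC itself has no polynomial-time approximation scheme.

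**Conclusions:** If NP has no quasi-polynomial-time algorithms, the best approximation ratio for the expected error is ln ln n, with leading constant exactly 1.

**Keywords:** Active module, Vertex ranking, AUC ROC, Approximation algorithm, Hardness of approximation

## Background

An active module is a connected part of an interaction network that explains the signal seen in an experiment [1, 2]. Modules computed separately for different confidence levels need not be nested. Isomurodov et al. [3] therefore proposed to report a single vertex ranking with connected prefixes. Alexeev et al. [4] expressed the expected AUC of a ranking through the probabilities $p_v$ that the vertices lie in the module. They proved that maximizing it is NP-hard [4, Lemma 2] and gave a heuristic with no approximation guarantee.

An optimal ranking $v_1,\dots,v_n$ minimizes $\sum_i i\,p_{v_i}$. Once the first vertex is chosen, this is the expanding search problem [5] with unit edge lengths. Expanding search has an 8-approximation [6] and a $(2e+\varepsilon)$-approximation [7, 8]. With general lengths it has no approximation scheme unless P = NP [7]. These ratios do not transfer to the error 1 − AUC, which is obtained from the sum by subtracting a large constant. For example, if the module contains half of the vertices, every ranking approximates the sum within a factor of 3.

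We show below that the error is a search objective with costs on *vertices*. For the related quota and budgeted tree problems with vertex costs, the algorithms of [9–11] have logarithmic ratios. Min-sum set cover, a special case of search with vertex costs, is NP-hard to approximate within $4-\varepsilon$ [12]. The closest lower bound is due to Kortsarz and Nutov [13]. They proved $\Omega(\log\log n)$ hardness for finding a single tree of maximum profit within a vertex-cost budget, assuming that NP has no quasi-polynomial-time algorithms.

In this study we strengthen the theorem of [4] to upper and lower bounds on the approximation ratio that agree in the leading constant. The sharp lower bound uses the same assumption as [13].

### Formalization of the ranking problem

Let $G=(V,E)$ be a connected graph on $n$ vertices, with rational $p_v\in[0,1]$. Put $m=\sum_v p_v$ and assume $0<m<n$.

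**Definition 1** A *ranking* is an ordering $\sigma=(v_1,\dots,v_n)$ of $V$ in which every prefix induces a connected subgraph. Its *error* is

$$\operatorname{err}(\sigma)=\frac{1}{m(n-m)}\left(\sum_{i=1}^n i\,p_{v_i}-\frac{m(m+1)}2\right).$$

If the $p_v$ are the inclusion probabilities of a random module of order $m$, the expected AUC equals $1-\operatorname{err}(\sigma)$ [4, Lemma 1].

**Problem 1** (Optimal Connectivity Preserving Ranking, OCPR) *Given $G$ and $p$, find a ranking of minimum error.*

An algorithm has *ratio* $\rho$ if its error is always at most $\rho$ times the minimum.

## Methods

### Costs and weights

Give each vertex a *cost* $c_v\ge0$ and a *weight* $w_v\ge0$. For a vector $z$ indexed by vertices, write $z(S)=\sum_{v\in S}z_v$. For a ranking $\sigma$, define

$$M_{v_i}=\sum_{j<i}c_{v_j}+\frac{c_{v_i}}2,\qquad \Lambda(\sigma)=\sum_v w_vM_v .$$

**Lemma 1** *If $c_v=1-p_v$ and $w_v=p_v$, then $\Lambda(\sigma)=m(n-m)\operatorname{err}(\sigma)$.*

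*Proof* We have $\Lambda=\sum_i(i-\frac12)p_{v_i}-\sum_{j<i}p_{v_i}p_{v_j}-\frac12\sum_ip_{v_i}^2=\sum_i i\,p_{v_i}-\frac m2-\frac{m^2}2$. □

Our algorithm approximates $\Lambda$ for arbitrary nonnegative rational costs and weights.

### Ranking within one budget

Fix a root $r$ with $c_r=0$. A *rooted set* is a connected vertex set containing $r$. A *partial ranking* is a sequence of distinct vertices that starts at $r$ and has connected prefixes. The main step is to build one partial ranking that competes with all rooted sets up to a given cost.

**Lemma 2** *Fix an integer $k\ge10$ and put $\delta=1/k$. There are an integer $\alpha=\ln\ln n+O_k(1)$ with $\alpha\ge 2k^2$ and a deterministic polynomial-time algorithm with the following property. Given a rational $B>0$, it returns a partial ranking such that, for every rooted set $S$ with $c(S)\le B$, some prefix $P$ satisfies*

$$c(P)\le\alpha\,\bigl(c(S)+2\delta B\bigr),\qquad w(P)\ge w(S)-4\delta\,w(V).$$

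*Proof* See Section S1 in Appendix. □

The proof rounds flow relaxations on $O(\log n)$ distance scales. It first makes balls of large fractional cost free, in the spirit of region growing [14]. At each scale, a vertex is then either close to such a ball or to the root, or has expensive vertices nearby, one of which must be bought. Greedy coverage [15] meets all but a $\delta/\log n$ fraction of these requirements at about $\ln\ln n$ times the fractional cost. All other connections have lower-order cost. To keep the leading constant for all budgets at once, we divide the expensive vertices into a bounded number of classes and order the classes as in Sidney's decomposition [16].

### Combining the budgets

We apply Lemma 2 to geometrically growing budgets with a shift, a standard device for latency problems [7, 17, 18]. Fix an integer $b\ge1$ and put $k=10\cdot2^b$. Appending a path or a partial ranking means appending its unranked vertices in order.

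---

**Algorithm 1:** Ranking from a given root

**Input:** $G,c,w$; a root $r$; a shift $a\in\{0,\dots,b-1\}$

1. Set $c_r=w_r=0$. Rank $r$ and all vertices reachable from it at zero cost. Stop if all vertices are ranked.
2. Put $B_i=2^{a+bi}\beta$ for $i\ge 0$, where $\beta$ is $2^{-b-1}$ times the smallest positive cost.
3. For $i=1,2,\dots$, run the following phase, where $R_{i-1}$ is the unranked weight at its start.
   - If $B_i\ge c(V)$, complete the ranking arbitrarily and stop.
   - For each unranked $v$ with $w_v>\delta R_{i-1}$, append a cheapest path from $r$ to $v$ if its cost, including $c_v$, is at most $2B_i$.
   - Apply Lemma 2 with budget $B_i$, giving ranked vertices weight zero. Append the longest prefix of its output that costs at most $\alpha(1+2\delta)B_i$.

---

We try every root and shift, and keep the ranking with the smallest original value of $\Lambda$.

**Lemma 3** *The resulting ranking approximates the minimum of $\Lambda$ within $(1+8/b)\alpha$. For fixed $b$, the running time is polynomial.*

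*Proof* See Section S2 in Appendix. □

### Hard coverage instances

For the lower bound we need a coverage gap with explicit control of the instance size. The next lemma is a variant of the reductions of Feige [19] and Moshkovitz [20].

**Lemma 4** *Let $h\ge10$ be an integer and put $\gamma=e^{-h-2}/(2h+2)$. From a 3-CNF formula of size $N$ one can construct, in time $N^{h^{O(1)}}$, an integer $\kappa\ge1$, a set $\Omega$ with $|\Omega|\ge h$, and a family of at most $h^{O(1)}\kappa$ subsets of $\Omega$ such that:*

1. *if the formula is satisfiable, some $\kappa$ members cover $\Omega$;*
2. *otherwise, any collection of at most $h\kappa$ members leaves at least $\gamma|\Omega|$ elements uncovered.*

*Proof* See Section S3 in Appendix. □

We compose about $h/\gamma$ levels of this set system. Recursive composition of coverage instances as a source of $\log\log n$ hardness goes back to [13]. Here the size bound in Lemma 4 yields the exact leading constant.

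## Results and discussion

### Upper bound

**Theorem 1** *For every fixed $\varepsilon>0$, OCPR on graphs with $n\ge16$ vertices has a deterministic polynomial-time algorithm of ratio $(1+\varepsilon)\ln\ln n$. The same holds for minimizing $\Lambda$ with arbitrary nonnegative rational costs and weights.*

*Proof* Take $b\ge16/\varepsilon$. Lemmas 1–3 give the ratio $(1+\varepsilon/2)\ln\ln n+O_\varepsilon(1)$. This is at most $(1+\varepsilon)\ln\ln n$ once $n$ exceeds a constant depending on $\varepsilon$. Smaller instances are solved exactly by enumeration, which suffices because $\ln\ln16>1$. □

### Lower bounds

**Theorem 2** *The following statements hold for OCPR, even when the $p_v$ are the inclusion probabilities of a random connected subgraph of fixed order.*

1. *Unless P = NP, no polynomial-time algorithm has a constant ratio.*
2. *Let $0<\varepsilon<1$ be fixed. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$, no polynomial-time algorithm has ratio $(1-\varepsilon)\ln\ln n$ for all large $n$.*
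3. *There is a constant $\varepsilon_0>0$ such that it is NP-hard to find a ranking whose expected AUC is within $\varepsilon_0$ of the maximum.*

*Proof* See Section S4 in Appendix. □

Parts 1 and 3 each imply the NP-hardness theorem of [4]. Since AUC is at most 1, part 3 also excludes a multiplicative approximation scheme for it.

These are worst-case results for given probabilities and a fixed module order. They do not address the modified formula of [4] for a module of random order. We also do not claim that the hard probabilities arise from the beta-uniform model used there. The constants in the algorithm grow very quickly with $1/\varepsilon$, so its value is theoretical.

## Conclusion

The expected error of a connectivity preserving ranking, for a module of fixed order, can be approximated within $(1+\varepsilon)\ln\ln n$ in polynomial time. The ratio must grow with $n$ unless P = NP. Its leading constant cannot be lowered below 1 unless NP has quasi-polynomial-time algorithms.

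## Appendix

### S1

This section contains the proof of Lemma 2. Constants in $O(\cdot)$ depend only on $k$. Put

$$\alpha=\bigl\lceil\ln(k\lceil\log_2n\rceil)\bigr\rceil+\alpha_0,\qquad K=\lceil\alpha^{1/3}\rceil,\qquad \eta=\alpha^{2/3}\ln\alpha .$$

The integer $\alpha_0\ge\max\{1000,2k^2\}$ depends only on $k$ and is chosen at the end. Thus $K\ge10$, and both $K^2\ln\alpha$ and $\alpha/K$ are $O(\eta)$.

The case $w(V)=0$ is trivial, so scale to $B=1$ and $w(V)=1$. Delete every vertex that has no path to $r$ of cost at most 1, counting both ends. All rooted sets of cost at most 1 survive. Each remaining vertex still has such a path, and in particular costs at most 1.

Attach a new leaf of cost zero to each remaining vertex, and move the weight of the vertex to that leaf. A leaf always follows its neighbor in a partial ranking. Hence deleting the leaves from the final output preserves the guarantee.

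We will use the standard greedy bound.

**Proposition 1** *Consider a weighted family of vertex sets whose vertices have costs in $(0,1]$. Let $z\ge0$ satisfy $z(N)\ge1$ for every member $N$. For any integer $g\ge1$, one can find in polynomial time a set of cost at most $g\,(c\cdot z)+1$ such that the members it misses carry at most an $e^{-g}$ fraction of the total weight.*

*Proof* Suppose the missed weight is $\omega>0$. Averaging with coefficients $z_v$ shows that some vertex $v$ of positive cost hits missed members of weight at least $\omega c_v/(c\cdot z)$. Adding it multiplies $\omega$ by at most $\exp(-c_v/(c\cdot z))$. Repeat until $\omega=0$ or the cost reaches $g\,(c\cdot z)$. □

#### Step 1. Fractional solutions

For $i=1,\dots,k$, solve the following linear program, in which $t$ ranges over the new leaves. Maximize $\sum_tw_ty^i_t$ subject to:

- $x^i\ge0$, $c\cdot x^i\le i\delta$ and $0\le y^i_t\le1$;
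- for each $t$ separately, there is a flow of value $y_t^i$ from $t$ to $r$ with vertex capacities $x^i$.

Its value $\mathrm{LP}_i$ is at least the weight of any rooted set of cost at most $i\delta$. Put $x=\sum_ix^i$, so that $c\cdot x\le k$.

A *profile* is a nonzero vector in $\{0,\delta,\dots,1-\delta\}^k$. Profiles are ordered coordinatewise, and maxima are taken coordinatewise. There are $O(1)$ profiles. Define

$$q_i(t)=\max\{0,\ \delta\lfloor y^i_t/\delta\rfloor-\delta\}.$$

Then $q_i(t)\ge y_t^i-2\delta$, and $q_i(t)>0$ implies $y^i_t\ge q_i(t)+\delta$. The new leaves with $q(t)\ne0$ are called *terminals*.

#### Step 2. Scales and balls

Put $\rho_j=K^j/n$, and let $J$ be the least index with $\rho_J\ge1$. Then $1\le J\le\lceil\log_2n\rceil$ and $\rho_J<K$.

We construct cost functions $c=c^0\ge c^1\ge\dots\ge c^J$. Let $d_j(u,v)$ be the least $c^j$-cost of the *interior* vertices of a path from $u$ to $v$. At stage $j\ge 1$, the ball of a terminal $t$ is

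$$D_j(t)=\{v: d_{j-1}(t,v)+c^{j-1}_v\le\rho_j\}.$$

The ball is *rich* if $\sum_{v\in D_j(t)}c_v^{j-1}x_v\ge\delta\rho_{j-1}/2$. Choose a maximal family of disjoint rich balls, and let $C_j$ be the set of their centers. Obtain $c^j$ from $c^{j-1}$ by setting the costs in these balls to zero.

Each chosen ball lowers the cost of $x$ by at least $\delta\rho_{j-1}/2$. Therefore

$$\sum_{j=1}^J\rho_j|C_j|\le2k^2K. \tag{1}$$

The next proposition converts connections under the reduced costs into connections under the true costs.

**Proposition 2** *Let $\Phi$ be a vertex set. Consider requests $(u,v,j)$ with level $0\le j<J$, where each endpoint $u,v$ lies in $\Phi$ or has original cost zero. One can find in polynomial time a vertex set $X$ in which every requested pair is connected and*

$$c(X\setminus\Phi)\le\sum_{(u,v,j)}\bigl(d_j(u,v)+5\rho_j\bigr)+2\sum_{j=1}^J\rho_j|C_j|.$$

*Proof* Let $Q_j$ be the number of requests of level at least $j$. Starting with $X_J=\emptyset$, we construct sets $X_j$ that connect these requests.

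Given $X_j$, add the chosen balls of stage $j$ and contract each of them in the induced graph. Take a minimal subgraph that contains and connects the images of the $Q_j$ pairs. It is a forest with at most $2Q_j$ leaves. In a forest, the sum of $\max\{\deg-2,0\}$ is at most the number of leaves. So the contracted balls have total degree at most $2|C_j|+2Q_j$.

Inside the balls, mark the ends of the forest edges and the endpoints of the $Q_j$ requests. There are at most $2|C_j|+4Q_j$ marks. Replace each contracted ball by paths from its center to its marks, each of total $c^{j-1}$-cost at most $\rho_j$. Keep the other vertices of the forest. They lie in $X_j$, and $c^{j-1}=c^j$ on them. Finally, add a $d_{j-1}$-shortest path for every request of level $j-1$.

The resulting set $X_{j-1}$ satisfies

$$c^{j-1}(X_{j-1}\setminus\Phi)\le c^j(X_j\setminus\Phi)+\rho_j(2|C_j|+4Q_j)+\sum_{(u,v,j-1)}d_{j-1}(u,v).$$

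Sum over $j$ and take $X=X_0$. A request of level $l$ contributes $4\sum_{j\le l}\rho_j\le5\rho_l$ to the terms containing $Q_j$. □

#### Step 3. Hubs and their profiles

Consider pairs $(t,j)$, where $t$ is a terminal and $1\le j\le J$. A pair is *easy* if $D_j(t)$ is rich or contains $r$, and *hard* otherwise. Every rich ball meets a chosen ball. Hence an easy pair has $d_{j-1}(t,v)\le2\rho_j$ for some $v\in C_j\cup\{r\}$. Also, $r\in D_J(t)$ for every $t$.

Define

$$q(t,j)=\max\{q(t'): t'\text{ is a terminal},\ d_{j-1}(t,t')\le\rho_{j-1}\},$$

$$N_j(t)=\{v: c_v\ge\rho_j/2,\ d_{j-1}(t,v)\le2\rho_{j-1}\}.$$

The profile $q(t,j)$ is nondecreasing in $j$ and is at least $q(t)$.

**Proposition 3** *If $(t,j)$ is hard and $q_i(t,j)>0$, then $x^i(N_j(t))\ge q_i(t,j)+\delta/2$.*

*Proof* Let $t'$ attain the $i$-th coordinate of $q(t,j)$. Its flow under $x^i$ has value at least $q_i(t,j)+\delta$. Decompose the flow into simple paths, discarding cycles. Each path starts inside $D_j(t)$ and ends outside it.

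On a given path, let $v$ be the first vertex outside the ball, and let $\ell$ be the $c^{j-1}$-cost of the part before $v$. The ball is not rich, so the flow-weighted sum of the values $\ell$ is less than $\delta\rho_{j-1}/2$. Thus the paths with $\ell>\rho_{j-1}$ carry less than $\delta/2$.

On every other path, $d_{j-1}(t,v)\le2\rho_{j-1}$. Since $v$ is outside the ball, $c_v\ge c_v^{j-1}>\rho_j-2\rho_{j-1}\ge\rho_j/2$. All these paths therefore meet $N_j(t)$, and the capacity constraints give the bound. □

A *hub* is a vertex that belongs to $N_j(t)$ for some hard pair $(t,j)$. Its profile $\bar q(v)$ is the maximum of $q(t,j)$ over all such pairs.

**Proposition 4** *Let $(t,j)$ be hard and $v\in N_j(t)$. If $1\le j'\le J$ and $\rho_{j'-1}\ge2c_v$, then $q(t,j')\ge\bar q(v)$.*

*Proof* Take any hard pair $(u,l)$ with $v\in N_l(u)$, and any terminal $t'$ with $d_{l-1}(u,t')\le\rho_{l-1}$. We have $\rho_j,\rho_l\le2c_v$, so $j,l<j'$. Going through $v$ and $u$ gives

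$$d_{j'-1}(t,t')\le2\rho_{j-1}+c_v+3\rho_{l-1}\le(1+10/K)c_v\le\rho_{j'-1}.$$

Hence $q(t,j')\ge q(t')$. Take the maximum over $u$, $l$ and $t'$. □

Let $V_\pi$ be the set of hubs of profile $\pi$. For a hard pair with $q(t,j)=\pi$, put $N_j^+(t)=N_j(t)\setminus V_\pi$. The hubs in this set have profiles at least $\pi$ and different from $\pi$.

Call the pair *rising* if $x(N_j^+(t))\ge\delta/2$, and *flat* otherwise. By Proposition 3, a flat pair satisfies

$$x^i(N_j(t)\cap V_\pi)\ge\pi_i\quad\text{for all }i. \tag{2}$$

#### Step 4. Buying hubs

*Flat pairs.* Define

$$\Gamma_\pi=\min_{i:\,\pi_i>0}\ \frac1{\pi_i}\sum_{v\in V_\pi}c_vx_v^i .$$

The sets $V_\pi$ are disjoint, so

$$\sum_\pi\pi_i\Gamma_\pi\le i\delta\quad\text{for all }i. \tag{3}$$

Summing over $i$ also gives $\sum_\pi\Gamma_\pi\le k^2$.

For each $\pi$, consider the sets $N_j(t)\cap V_\pi$ of the flat pairs of profile $\pi$, with weights $w_t$. By (2), Proposition 1 applies with $g=\alpha$ and with $z=x^i/\pi_i$ restricted to $V_\pi$, where $i$ attains $\Gamma_\pi$. It gives $H_\pi\subseteq V_\pi$ with

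$$c(H_\pi)\le\alpha\Gamma_\pi+1. \tag{4}$$

Over all profiles, the missed pairs have weight at most $Je^{-\alpha}\le\delta$. The union $H=\bigcup_\pi H_\pi$ costs $O(\alpha)$.

*Rising pairs.* A rising pair $(t,j)$ is *first* if no rising pair $(t,l)$ with $l<j$ has the same profile. A chain of profiles has at most $k^2$ members, so each terminal has at most $k^2$ first rising pairs.

Apply Proposition 1 to the sets $N_j^+(t)$ of these pairs, with weights $w_t$, $z=2kx$ and $g=\lceil3\ln k\rceil$. We get a set $F$ of cost $O(1)$ that misses weight at most $\delta$.

A terminal is *good* if none of its flat pairs or first rising pairs was missed in these applications. The other terminals have total weight at most $2\delta$.

*Relays.* Call $(v,j)$ a *hub pair* if $v\in H$ and $v\in N_j(t)$ for some hard pair $(t,j)$. For each hub pair, fix one such set $N_j(t)$ and give it weight $\rho_j$. Since $\rho_j\le2c_v$,

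$$\sum_{\text{hub pairs }(v,j)}\rho_j\le3c(H)=O(\alpha). \tag{5}$$

By Proposition 3, each of these sets has $x$-mass at least $\delta$. Apply Proposition 1 with $z=kx$ and $g=\lceil\ln\alpha\rceil$. We get a set $F'$ of cost $O(\ln\alpha)$, and the missed hub pairs have total weight $O(1)$.

For a hub pair $(v,j)$ that is not missed, fix a vertex $v'\in F'$ in its set, called its *relay*. It satisfies $d_{j-1}(v,v')\le4\rho_{j-1}$ and $c_{v'}\ge\rho_j/2$.

#### Step 5. Connecting the good terminals

The set of *anchors* at stage $j$ is

$$A_j=\{r\}\cup C_j\cup\{v\in F\cup F':\rho_{j-1}<2c_v\}\cup\{v:(v,j)\text{ is a missed hub pair}\}.$$

The four parts contribute at most $2K$, $2k^2K$, $3Kc(F\cup F')$ and $O(1)$, respectively, to the following sum. Hence

$$\sum_{j=1}^J\rho_j|A_j|=O(K\ln\alpha). \tag{6}$$

For each good terminal $t$ and each $j$, we define a *route* of one or two links from $t$ to an anchor in $A_j$.

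- If $(t,j)$ is easy, link $t$ to $r$ when $r\in D_j(t)$. Otherwise link it to a center in $C_j$ within $d_{j-1}$-distance $2\rho_j$.
- If $(t,j)$ is rising, let $(t,l)$, $l\le j$, be the first rising pair with the same profile. Link $t$ to a vertex $v\in F\cap N_l^+(t)$. If $\rho_{j-1}\ge2c_v$, Proposition 4 would give $q(t,l)=q(t,j)\ge\bar q(v)$, contrary to $v\in N_l^+(t)$. So $v\in A_j$.
- If $(t,j)$ is flat, link $t$ to a vertex $v\in H_{q(t,j)}\cap N_j(t)$. If the hub pair $(v,j)$ is missed, then $v\in A_j$. Otherwise add a second link from $v$ to its relay, which lies in $A_j$.

In each case the first link has $d_{j-1}$-length at most $2\rho_j$. At stage $J$, every route ends at $r$.

An *upset* is a set $U$ of profiles that is closed upward. Let $H(U)=\bigcup_{\pi\in U}H_\pi$, and let $T(U)$ be the set of good terminals with $q(t)\in U$.

**Proposition 5** *For every upset $U$ one can find in polynomial time a rooted set $S(U)\supseteq T(U)$ with $c(S(U)\setminus H(U))=O(\eta)$.*

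*Proof* Put $T_0=T(U)$. For $j=1,\dots,J$, make each link on the stage-$j$ routes of the terminals in $T_{j-1}$ a request of level $j-1$, without repetitions. Form $T_j\subseteq T_{j-1}$ by keeping one terminal for each anchor reached.

The requests join each terminal of $T_{j-1}$ to a terminal of $T_j$, and they join all of $T_{J-1}$ to $r$. So they join all of $T(U)$ to $r$.

Take $\Phi=H(U)\cup F\cup F'$. Terminals, centers and $r$ have cost zero. Every other endpoint lies in $\Phi$, because $q(t,j)\ge q(t)$ and $U$ is an upset. Thus Proposition 2 applies.

Since $|T_0|\le n$ and $|T_j|\le|A_j|$, the first links contribute at most

$$\sum_{j=1}^J3\rho_j|T_{j-1}|\le3K+3K\sum_{j=1}^J\rho_j|A_j|=O(K^2\ln\alpha),$$

by (6). Each hub pair $(v,j)$ gives at most one second link, which contributes at most $9\rho_{j-1}$. By (5), these links contribute $O(\alpha/K)$ in total.

The last term in Proposition 2 is $O(K)$ by (1), and $c(F\cup F')=O(\ln\alpha)$. Add $r$ to the resulting set if necessary, and let $S(U)$ be the component of $r$. □

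#### Step 6. One order for all budgets

Put $\Gamma(U)=\sum_{\pi\in U}\Gamma_\pi$ and $W(U)=w(T(U))$. Both functions are additive over profiles. Let $\mathcal P$ be the convex hull of the points $(\Gamma(U),W(U))$ over all upsets.

Fix $i$, and average over the upsets $\{\pi:\pi_i\ge\theta\}$ with $\theta$ uniform in $(0,1]$. By (3), we obtain a point $(\Gamma,W)\in\mathcal P$ with

$$\Gamma\le i\delta,\qquad W\ge\mathrm{LP}_i-4\delta. \tag{7}$$

Indeed, its second coordinate is $\sum_{t\text{ good}}w_tq_i(t)$. Rounding $y^i$ to $q_i$ loses at most $2\delta$, and so does restricting to good terminals.

Call a point of $\mathcal P$ *efficient* if no other point of $\mathcal P$ has both no larger $\Gamma$ and no smaller $W$. List the efficient corners in increasing order of $\Gamma$. The $l$-th corner is the unique maximizer of $W-\lambda_l\Gamma$ on $\mathcal P$, for some $\lambda_1>\lambda_2>\dots>0$.

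Upsets are closed under union and intersection. By additivity, the union $U_l$ of all upsets maximizing $W-\lambda_l\Gamma$ is again a maximizer, so it represents the $l$-th corner.

These upsets are nested. Comparing $U_l$ with $U_l\cap U_{l+1}$ shows that $W-\lambda_l\Gamma$ is nonnegative on $U_l\setminus U_{l+1}$. The same then holds with $\lambda_{l+1}$. Hence $U_l\cup U_{l+1}$ is a maximizer for $\lambda_{l+1}$, which gives $U_l\subseteq U_{l+1}$.

Put $S_0=\{r\}$ and $S_l=S(U_1)\cup\dots\cup S(U_l)$. There are $O(1)$ corners, so (4) and Proposition 5 give

$$c(S_l)\le\alpha\Gamma(U_l)+O(\eta),\qquad w(S_l)\ge W(U_l)\qquad(l\ge1). \tag{8}$$

We now rank $S_1,S_2,\dots$ in turn. To pass from $S_{l-1}$ to $S_l$, let $c',w'$ be the costs and weights with $S_{l-1}$ set to zero. Take a spanning tree of $S_l$ rooted at $r$.

While the remaining tree has $c'$-cost at least $K$, choose a deepest vertex $v$ whose subtree has $c'$-cost at least $K$. If its child subtrees together cost less than $K$, remove the whole subtree of $v$ as a group. Otherwise remove, as one group, child subtrees of total cost in $[K,2K)$. In both cases $v$ is the *attachment* of the group. What remains at the end is one more group, with attachment $r$.

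Each group has $c'$-cost at most $2K$ and is connected together with its attachment. There are at most $c(S_l)/K+1=O(\eta)$ groups.

Process the groups in nonincreasing order of $w'/c'$, with groups of cost zero first. For each group, append a path of cost at most 1 from $r$ to its attachment, and then the group in a connected order. Over all $l$, these paths cost $O(\eta)$.

Let $\tau\in[0,1]$. By the choice of order, the shortest initial sequence of groups with $w'$-weight at least $\tau w'(S_l)$ has $c'$-cost at most $\tau c'(S_l)+2K$. So the partial ranking has a prefix $P$ with

$$c(P)\le(1-\tau)c(S_{l-1})+\tau c(S_l)+O(\eta),\qquad w(P)\ge(1-\tau)w(S_{l-1})+\tau w(S_l).$$

Some efficient point satisfies (7). It is an efficient corner or lies between two consecutive ones. By (8), there is therefore a prefix of cost at most $\alpha i\delta+O(\eta)$ and weight at least $\mathrm{LP}_i-4\delta$.

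Since $\eta=o(\alpha)$, we can choose $\alpha_0$ so that the $O(\eta)$ term is at most $\delta\alpha$. For a rooted set $S$ with $c(S)\le1$, take $i=\max\{1,\lceil c(S)/\delta\rceil\}$. Then $i\delta\le c(S)+\delta$ and $\mathrm{LP}_i\ge w(S)$, which gives both bounds of Lemma 2.

All steps are deterministic. For fixed $k$ they take polynomial time, since there are only $O(1)$ upsets to enumerate. □

### S2

This section contains the proof of Lemma 3.

Let $r$ be the first vertex of an optimal ranking. Setting $c_r=w_r=0$ subtracts the same nonnegative number from $\Lambda$ for every ranking that starts at $r$. It therefore suffices to prove the ratio after this change. We may assume that some cost is positive.

Let $M_v^*$ be the values $M_v$ in the optimal ranking, and put $u(s)=w(\{v:M_v^*>s\})$. The function $u$ is nonincreasing, and the optimum is $\Lambda^*=\int_0^\infty u(s)\,ds$.

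If a vertex is not reachable at zero cost, then $M_v^*$ is at least half of the smallest positive cost, and so exceeds $B_0$. Hence $R_0\le u(B_0)$.

Regard cost as time: appending $v$ takes time $c_v$, after which $v$ is *completed*.

**Proposition 6** *Phase $i$ lasts at most $\alpha(1+3\delta)B_i$. For $0\le s\le B_i$, the weight that it has not completed by time $\alpha(s+3\delta B_i)$ after its start is at most $u(s)+5\delta R_{i-1}$.*

*Proof* The final phase completes everything within time $B_i\le\alpha\delta B_i$. Any other phase first appends at most $k$ paths, of total cost at most $2kB_i\le\alpha\delta B_i$. This gives the bound on its length.

The set $\{v:M_v^*\le s\}$ is a nonempty prefix of the optimal ranking. If it equals $\{r\}$, put $S=\{r\}$. Otherwise let $v$ be its last vertex and $S$ the rest of it. Then $c(S)\le s$ and $c(S)+c_v\le2s$. So after the paths are appended, $v$ is either ranked or has weight at most $\delta R_{i-1}$.

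In both cases, the unranked weight outside $S$ is then at most $u(s)+\delta R_{i-1}$. By Lemma 2, within a further time $\alpha(s+2\delta B_i)$ the uncompleted weight falls to at most $u(s)+5\delta R_{i-1}$. □

The value $\Lambda$ of the output is at most its weighted sum of completion times. That sum is the integral of the uncompleted weight over time. We have $\delta B_i=B_{i-1}/10$, so by Proposition 6 phase $i$ contributes at most

$$\alpha(B_{i-1}+3\delta B_i)R_{i-1}+\alpha\int_{B_{i-1}}^{B_i}\bigl(u(s)+5\delta R_{i-1}\bigr)ds\ \le\ \alpha\int_{B_{i-1}}^{B_i}u(s)\,ds+2\alpha B_{i-1}R_{i-1}.$$

Proposition 6 with $s=B_i$ also gives $B_iR_i\le B_iu(B_i)+\frac12B_{i-1}R_{i-1}$. Together with $R_0\le u(B_0)$, this implies $\sum_iB_iR_i\le2\sum_{i\ge0}B_iu(B_i)$. Thus

$$\Lambda\le\alpha\Lambda^*+4\alpha\sum_{i\ge0}B_iu(B_i).$$

As $a$ and $i$ vary, $B_i$ takes each value $2^l\beta$, $l\ge0$, exactly once. Also, $Bu(B)\le2\int_{B/2}^Bu(s)\,ds$. So some shift has $\sum_iB_iu(B_i)\le2\Lambda^*/b$, and for this shift $\Lambda\le(1+8/b)\alpha\Lambda^*$.

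The number of phases is $O(\log(c(V)/\beta))$, which is polynomial in the input length. □

### S3

This section contains the proof of Lemma 4. We use the following standard consequence of the PCP theorem [21] and parallel repetition [22], in the regular form obtained in [19].

**Label cover theorem** *For $0<\xi\le1/2$, a 3-CNF formula of size $N$ can be transformed in time $N^{O(\log(1/\xi))}$ into a biregular bipartite graph with sides $X,Y$, alphabets $\Sigma_X,\Sigma_Y$ of size $\xi^{-O(1)}$, and a map $g_e:\Sigma_X\to\Sigma_Y$ for each edge $e$. A labeling satisfies $e=xy$ if $g_e$ maps the label of $x$ to the label of $y$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $\xi$ fraction of the edges.*

Put $D=h+2$, $\mu=D(h+1)$, $\xi=1/((2h+2)D^2\mu^2)$ and $\kappa=|X|$.

The elements of $\Omega$ are all tuples $(y,e_1,\dots,e_D,\varphi)$. Here $y\in Y$, the $e_i=x_iy$ are edges at $y$ (repetitions are allowed), and $\varphi$ is any map from $\Sigma_Y$ to $\{1,\dots,D\}$.

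For each $x\in X$ and $a\in\Sigma_X$ there is a set $S_{x,a}$. It contains a tuple if $x_i=x$ and $\varphi(g_{e_i}(a))=i$ for some $i$. The alphabets have size $h^{O(1)}$, so the stated size and time bounds hold.

*Satisfiable case.* Take the $\kappa$ sets given by a labeling that satisfies all edges. A tuple is covered through the index $i$ that $\varphi$ assigns to the label of $y$.

*Unsatisfiable case.* Take at most $h\kappa$ sets, and let $\mathcal L(x)$ be the list of labels $a$ for which $S_{x,a}$ is taken. Choose a tuple uniformly at random. By biregularity each $x_i$ is uniform in $X$. By Markov's inequality, $\sum_i|\mathcal L(x_i)|\le\mu$ with probability at least $1/(h+1)$.

Say that indices $i\ne i'$ *collide* if both lists have size at most $\mu$ and the sets $g_{e_i}(\mathcal L(x_i))$ and $g_{e_{i'}}(\mathcal L(x_{i'}))$ intersect.

Consider the following random labeling, in which empty lists give arbitrary labels. Each $x$ takes a uniform label from its list. Independently, each $y$ picks a uniform edge $e'=x'y$ and takes the image under $g_{e'}$ of a uniform member of $\mathcal L(x')$. The expected fraction of satisfied edges is at least $\mu^{-2}$ times the collision probability of a fixed pair of indices. That probability is therefore at most $\mu^2\xi$.

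Hence, with probability at least $1/(h+1)-D^2\mu^2\xi=1/(2h+2)$, the $D$ projected lists are disjoint and have total size at most $\mu$. This event does not depend on $\varphi$.

Given the event, the tuple is uncovered if $\varphi$ avoids one specified value at each of at most $\mu$ distinct labels. This has probability at least

$$(1-1/D)^\mu\ge e^{-\mu/(D-1)}=e^{-h-2}.$$

So at least a $\gamma$ fraction of $\Omega$ is uncovered. □

### S4

This section contains the proof of Theorem 2.

Take the set system of Lemma 4. We may assume that every element lies in some set, since otherwise the formula is known to be unsatisfiable. Let $\mathcal F$ be the family with each set listed twice. Choose an integer $L$ with $h/\gamma\le L\le2h/\gamma$.

The graph has three kinds of vertices.

- The *ports* are the words over $\Omega$ of length at most $L$. The empty word is the root.
- For each port $a$ of length $l<L$ and each $S\in\mathcal F$, there is a *selector* $(a,S)$. It is adjacent to $a$ and to the ports $a\omega$ with $\omega\in S$. Its *price* is $|\Omega|^{-l}$.
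- Each port of length $L$ has $n'Z$ pendant *leaves*. Here $n'$ is the number of ports and selectors, and $Z=L|\mathcal F|$ is the total price of the selectors.

Ports and leaves have price zero. A vertex of price $z$ gets probability $1-z/Z$. Then $c(V)=1$ and $m=n-1$.

These are the inclusion probabilities of the module obtained by deleting one selector $v$, chosen with probability $c_v$. This module is connected, because every selector has a twin with the same neighbors.

Let $\nu\ge n'Z$ be the number of leaves, and put $\Psi(\sigma)=Z\Lambda(\sigma)/\nu$. By Lemma 1, $\Psi$ is proportional to the error. The contribution of the leaves to $\Psi$ is the average total price ranked before a leaf. The other vertices contribute between 0 and $Zn'/\nu\le1$.

**Proposition 7** *If the formula is satisfiable, some ranking has $\Psi\le\frac{\kappa L}2(1+5/h)$. Otherwise every ranking has $\Psi\ge\frac{\kappa L}2(h-4)$.*

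*Proof* Suppose the formula is satisfiable, and fix a cover by $\kappa$ sets. Rank the root and its $\kappa$ cover selectors. Then, for each $\omega\in\Omega$ in turn, rank the port $\omega$ and all ports, cover selectors and leaves below it, from the top down. Rank the unused selectors last.

Each of the $|\Omega|$ branches has price $(L-1)\kappa/|\Omega|$ and the same number of leaves. Since $|\Omega|,L\ge h$,

$$\Psi\le1+\kappa+\frac{\kappa L}2\left(1+\frac1{|\Omega|}\right)\le\frac{\kappa L}2\left(1+\frac5h\right).$$

Now suppose the formula is unsatisfiable. Let $Q$ be a connected set containing the root and a fraction $f$ of the leaves. Let $f_l$ be the fraction of the ports of length $l$ that lie in $Q$. Let $z_l$ be the total price of the selectors $(a,S)\in Q$ with $a$ of length $l$.

Each non-root port separates everything below it from the root. So $a\omega\in Q$ requires both $a\in Q$ and a selector $(a,S)\in Q$ with $\omega\in S$. In particular, $1=f_0\ge\dots\ge f_L\ge f$.

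Among the ports $a$ of length $l$, a fraction at most $z_l/(h\kappa)$ has more than $h\kappa$ selectors $(a,S)$ in $Q$. By Lemma 4, each other port of length $l$ in $Q$ has at least a $\gamma$ fraction of its child ports outside $Q$. Hence

$$f_l-f_{l+1}\ge\gamma\left(f-\frac{z_l}{h\kappa}\right).$$

Summing over $0\le l<L$ shows that the price of $Q$ is at least $h\kappa(Lf-1/\gamma)\ge\kappa L(hf-1)$.

Take any ranking, with any first vertex, and consider the prefix ending at its $j$-th leaf. Adding a path from that leaf up to the root adds price at most $\sum_{l\ge0}|\Omega|^{-l}\le2$. So the prefix has price at least $\kappa L(hj/\nu-1)-2$. Averaging over $j=1,\dots,\nu$ gives

$$\Psi\ge\kappa L(h/2-1)-2\ge\frac{\kappa L}2(h-4).\qquad\square$$

We have $(h-9)(1+5/h)<h-4$. Thus an algorithm of ratio at most $h-9$ on these instances decides satisfiability. The construction takes time $\exp(e^hh^{O(1)}\ln N)$, and $n$ obeys the same bound. Therefore

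$$\ln\ln n\le h+O(\ln h)+\ln\ln N. \tag{9}$$

*Part 1.* For each constant $h$ the reduction is polynomial, and $h-9$ can be made arbitrarily large.

*Part 2.* Take $h=\lceil(2/\varepsilon)\ln\ln N\rceil$. The reduction takes quasi-polynomial time. For large $N$, (9) gives

$$(1-\varepsilon)\ln\ln n\le(1-\varepsilon/2)h+O(\ln h)\le h-9.$$

An algorithm of this ratio would therefore decide 3-SAT in quasi-polynomial time.

*Part 3.* Take $h=10$. The two bounds of Proposition 7 differ by $\frac94\kappa L$. By Lemma 1, $\operatorname{err}=\Psi\nu/(Z(n-1))$. Here $\nu/(n-1)\ge1/2$, and $Z=O(\kappa L)$ by Lemma 4. So the corresponding bounds on the error differ by at least a positive absolute constant. Any smaller $\varepsilon_0$ has the required property. □

#### Abbreviations

AUC: area under the ROC curve; CNF: conjunctive normal form; OCPR: optimal connectivity preserving ranking; PCP: probabilistically checkable proof; ROC: receiver operating characteristic
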